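\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\iu}{\mathrm{i}}

\title{A short proof of the Brockett minimization theorem\\
for symplectic eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Son showed that the stationary points of a Brockett cost function under the
symplecticity constraint are the symplectic eigenvector sets of the underlying
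positive-definite matrix. He also found the minimal value and the minimizers,
and he excluded local nonglobal minimizers when the wanted symplectic
eigenvalues are separated from the others. This note gives a short,
self-contained proof of all these statements. The stationary points are found
by comparing the norms of the $2\times2$ blocks of the Lagrange multiplier, and
one plane rotation singles out the minimizers among them. The separation
assumption turns out to be unnecessary.
\end{abstract}

\noindent\textbf{Key words.} Brockett cost function, symplectic eigenvalue,
Williamson's theorem, saddle point

\section{Introduction}\label{sec:intro}
Let $J_{2n}=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, and
call $X\in\R^{2n\times2k}$ \emph{symplectic} if $X^TJ_{2n}X=J_{2k}$. By a theorem
of Williamson \cite{Wil36}, each symmetric positive-definite (spd) matrix
$M\in\R^{2n\times2n}$ admits a symplectic $S=[s_1,\ldots,s_{2n}]$ with
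\begin{equation}\label{eq:will}
  S^TMS=\diag(d_1,\ldots,d_n,d_1,\ldots,d_n),\qquad 0<d_1\le\cdots\le d_n.
\end{equation}
The numbers $d_j$ are the \emph{symplectic eigenvalues} of $M$. Because
$S^{-T}=J_{2n}SJ_{2n}^T$, equation \eqref{eq:will} is equivalent to
\begin{equation}\label{eq:willpairs}
  M[s_j,s_{n+j}]=d_j\,J_{2n}[s_j,s_{n+j}]J_2^T,\qquad j=1,\ldots,n,
\end{equation}
and $[s_j,s_{n+j}]$ is called a \emph{symplectic eigenvector pair}. These objects
are basic in the theory of Gaussian quantum states \cite{Wee12}, where the $d_j$
determine, for example, the entropy.

The trace minimization theorem \cite{Hir06,BJ15} says that the minimum of
$\tr(X^TMX)$ over symplectic $X\in\R^{2n\times2k}$ is $2(d_1+\cdots+d_k)$. Son,
Absil, Gao, and Stykel \cite{SAGS21} based a numerical method on it and proved
that all local minimizers of this trace are global. The columns of a minimizer
need not be symplectic eigenvectors, however. Following the orthogonal case
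\cite{Bro91,AMS08}, Son \cite{Son25} therefore introduced weights
$0<\nu_1<\cdots<\nu_k$ and the \emph{Brockett cost function}
\begin{equation}\label{eq:prob}
  \min_{X\in\R^{2n\times2k}} f(X):=\tr(\tilde NX^TMX)
  \quad\text{s.t.}\quad h(X):=X^TJ_{2n}X-J_{2k}=0,
\end{equation}
where $\tilde N=\diag(\nu_1,\ldots,\nu_k,\nu_1,\ldots,\nu_k)$. His main results
\cite[Props.~3.3, 3.4, 3.8, Cor.~3.9]{Son25} are the following.
\begin{itemize}
\item[(i)] The stationary points of \eqref{eq:prob} are exactly the symplectic
  eigenvector sets of $M$.
\item[(ii)] The minimal value is $2\sum_{j=1}^k\nu_jd_{k+1-j}$, and the minimizers
  are the sets that belong to $d_k,\ldots,d_1$, in this order.
\item[(iii)] If $d_k<d_{k+1}$, all other stationary points are saddle points, so
  that every local minimizer is global.
\end{itemize}

Parts of (ii) can be reached in other ways. As noted in \cite[Rem.~3.5]{Son25},
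it can be deduced from a general trace minimization principle of Liang and Li
\cite{LL24}. For $k=n$, the minimal value also occurs in physics
\cite{HBI20,Qui25,UBQF25}. Peng and Gao \cite{PG26} describe the set of
minimizers and the Hessian spectrum on it for any spd weight matrix, assuming
that the $d_j$ are distinct. The only proof of (i)--(iii) together that we know
of is the one in \cite{Son25}.

Our aim is a simpler proof of all three statements. It rests on two observations.
First, transposed $2\times2$ blocks of the skew-symmetric Lagrange multiplier have
equal norms, while stationarity puts these norms in the ratio $\nu_i:\nu_j$. The
off-diagonal blocks must then vanish, which gives (i). Second, a stationary point
can be completed to $n$ eigenvector pairs, and the added pairs can be given weight
zero. A wrong order of the symplectic eigenvalues and a wrong choice of them then
become the same defect, and one plane rotation shows that this defect rules out a
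local minimum. This gives (ii) and (iii) at once, without the assumption
$d_k<d_{k+1}$. Beyond elementary linear algebra, we use only the Weierstrass
theorem and the Lagrange multiplier rule.

Section~\ref{sec:prelim} sets up the notation by pairs and the optimality
conditions. Section~\ref{sec:main} proves the results, and
section~\ref{sec:concl} concludes.

\paragraph{Notation.}
Throughout, $M$ is spd and $1\le k\le n$. We abbreviate $J=J_{2n}$ and $E=J_2$;
both matrices are orthogonal and skew-symmetric. The sets of symplectic
$2n\times2k$ matrices and of skew-symmetric $2k\times2k$ matrices are $\Spkn$ and
$\Skew(2k)$. The Frobenius norm is $\|\cdot\|$, the conjugate transpose of $z$ is
$z^*$, the derivative of $h$ is $\mathrm Dh$, and $\iu=\sqrt{-1}$.

\section{Preliminaries}\label{sec:prelim}
We group the columns of $X=[x_1,\ldots,x_{2k}]$ into the \emph{pairs}
$X_j=[x_j,x_{k+j}]\in\R^{2n\times2}$. Then
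$f(X)=\sum_{j=1}^k\nu_j\tr(X_j^TMX_j)$, and $X$ is symplectic if and only if
\begin{equation}\label{eq:symp}
  X_i^TJX_j=\delta_{ij}E\qquad\text{for all } i,j.
\end{equation}
In line with \eqref{eq:willpairs}, a matrix $X\in\Spkn$ is a \emph{symplectic
eigenvector set with values} $(\lambda_1,\ldots,\lambda_k)\in\R^k$ if
\begin{equation}\label{eq:eig}
  MX_j=\lambda_jJX_jE^T\qquad\text{for all } j.
\end{equation}
For such a set, multiplying \eqref{eq:eig} by $X_i^T$ gives
\begin{equation}\label{eq:gram}
  X_i^TMX_j=\delta_{ij}\lambda_jI_2,
  \qquad\text{and hence}\qquad f(X)=2\sum_{j=1}^k\nu_j\lambda_j.
\end{equation}

The next lemma says that every such set consists of $k$ pairs of some matrix $S$
as in \eqref{eq:will}. It is the familiar deflation argument for Williamson's
theorem (cf.\ \cite{HZ94}), and we include it for completeness.

\begin{lemma}\label{lem:complete}
A symplectic eigenvector set $X\in\Spkn$ with values
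$(\lambda_1,\ldots,\lambda_k)$ can be extended by pairs $X_{k+1},\ldots,X_n$ and
values $\lambda_{k+1},\ldots,\lambda_n$ so that \eqref{eq:symp} and \eqref{eq:eig}
hold for all $i,j\le n$. The numbers $\lambda_1,\ldots,\lambda_n$ are then
$d_1,\ldots,d_n$ in some order.
\end{lemma}
\begin{proof}
Suppose that we have $m<n$ pairs. The subspace
$V=\{y\in\R^{2n}:X_j^TJy=0\text{ for }j\le m\}$ is nonzero. It is invariant under
$J^TM$, since for $y\in V$ the transpose of \eqref{eq:eig} gives
$X_j^TJ(J^TMy)=X_j^TMy=-\lambda_jEX_j^TJy=0$. Hence $Mz=\mu Jz$ for some
$\mu\in\mathbb C$ and some $z=u+\iu v\ne0$ with $u,v\in V$. Now
\[
  0<z^*Mz=\mu\,z^*Jz=2\iu\mu\,u^TJv.
\]
After conjugating $z$ and $\mu$ if necessary and rescaling $z$, we may thus assume
that $u^TJv=1$. Then $\mu=-\iu\lambda$ with $\lambda>0$, so $Mu=\lambda Jv$ and
$Mv=-\lambda Ju$. Therefore $X_{m+1}=[u,v]$ and $\lambda_{m+1}=\lambda$ extend the
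set by one pair.

By \eqref{eq:symp}, the columns of $n$ pairs form a basis of $\R^{2n}$. By
\eqref{eq:eig}, the matrix of $J^TM$ in this basis is
$\diag(\lambda_1E^T,\ldots,\lambda_nE^T)$, whose eigenvalues are
$\pm\iu\lambda_j$, and $\lambda_j>0$ by \eqref{eq:gram}. In the same way,
\eqref{eq:willpairs} shows that the eigenvalues of $J^TM$ are $\pm\iu d_j$.
\end{proof}

The Lagrangian of \eqref{eq:prob} is $\calL(X,L)=f(X)-\tr(Lh(X))$ with
$L\in\Skew(2k)$. A matrix $X\in\Spkn$ is a \emph{stationary point} if
$\nabla_X\calL(X,L)=0$ for some $L\in\Skew(2k)$, that is, if
\begin{equation}\label{eq:kkt}
  MX\tilde N=JXL.
\end{equation}
At any $X\in\Spkn$, the map $\mathrm Dh(X)[Z]=Z^TJX+X^TJZ$ is onto $\Skew(2k)$,
because it sends $\frac12XJ_{2k}^TW$ to $W$ for each $W\in\Skew(2k)$. So, by the
Lagrange multiplier rule \cite[Prop.~3.1.1]{Ber99}, every local minimizer is
stationary. The \emph{second-order necessary condition} at a stationary point
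is that $\nabla^2_{XX}\calL(X,L)[Z,Z]\ge0$ whenever $\mathrm Dh(X)[Z]=0$. A
\emph{saddle point} is a stationary point that is neither a local minimizer nor a
local maximizer.

\section{Main results}\label{sec:main}
We begin with statement (i).

\begin{proposition}\label{prop:stat}
A matrix $X\in\Spkn$ is a stationary point of \eqref{eq:prob} if and only if it is
a symplectic eigenvector set of $M$.
\end{proposition}
\begin{proof}
Let $L_{ij}$ be the $2\times2$ submatrix of $L$ in rows $i,k+i$ and columns
$j,k+j$. Skew-symmetry of $L$ means $L_{ji}=-L_{ij}^T$, and \eqref{eq:kkt} reads
\begin{equation}\label{eq:kktpairs}
  \nu_jMX_j=\sum_{l=1}^kJX_lL_{lj},\qquad j=1,\ldots,k.
\end{equation}
Let $X$ be stationary. Multiplying \eqref{eq:kktpairs} by $X_i^T$ gives
$\nu_jX_i^TMX_j=EL_{ij}$. As $E$ is orthogonal and $M$ is symmetric,
\[
  \nu_j\|X_i^TMX_j\|=\|L_{ij}\|=\|L_{ji}\|=\nu_i\|X_i^TMX_j\|.
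\]
For $i\ne j$ we have $\nu_i\ne\nu_j$, and so $L_{ij}=0$. The block $L_{jj}$ is
skew-symmetric of order two, so $L_{jj}=\nu_j\lambda_jE^T$ for some real
$\lambda_j$. Thus \eqref{eq:kktpairs} is \eqref{eq:eig}. Conversely, \eqref{eq:eig}
is \eqref{eq:kktpairs} with $L_{ij}=\delta_{ij}\nu_j\lambda_jE^T$.
\end{proof}

Next we move downhill from every stationary point that has the wrong values. The
tool is a plane rotation, as is classical for the orthogonal Brockett problem. In
quantum optics it is a beam splitter, which Brown, Friis, and Huber \cite{BFH16}
used to lower the energy of a state.

\begin{proposition}\label{prop:rot}
Let $X\in\Spkn$ be a symplectic eigenvector set with values
$(\lambda_1,\ldots,\lambda_k)\ne(d_k,\ldots,d_1)$. Then there are $c>0$ and a
smooth curve $X(t)\in\Spkn$ with $X(0)=X$ such that
\begin{equation}\label{eq:descent}
  f(X(t))=f(X)-c\sin^2t\qquad\text{for all } t\in\R.
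\end{equation}
In particular, $X$ is not a local minimizer, and it violates the second-order
necessary condition.
\end{proposition}
\begin{proof}
Extend $X$ by Lem.~\ref{lem:complete} and put $\nu_j=0$ for $j>k$. There are
indices $p,q\le n$ with
\[
  \nu_p>\nu_q\quad\text{and}\quad\lambda_p>\lambda_q.
\]
Otherwise $\lambda_k\le\cdots\le\lambda_1\le\lambda_j$ for all $j>k$, which by
Lem.~\ref{lem:complete} means $(\lambda_1,\ldots,\lambda_k)=(d_k,\ldots,d_1)$. Set
\[
  X_p(t)=X_p\cos t+X_q\sin t,\qquad X_q(t)=X_q\cos t-X_p\sin t,
\]
and $X_j(t)=X_j$ for the other $j$. A rotation preserves \eqref{eq:symp}, so the
first $k$ pairs form a matrix $X(t)\in\Spkn$. By \eqref{eq:gram} for the extended
set, the rotation lowers $\tr(X_p^TMX_p)$ by $2(\lambda_p-\lambda_q)\sin^2t$ and
raises $\tr(X_q^TMX_q)$ by the same amount. This proves \eqref{eq:descent} with
$c=2(\nu_p-\nu_q)(\lambda_p-\lambda_q)$.

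Finally, let $Z=X'(0)$ and let $L$ be the multiplier of $X$. From $h(X(t))=0$ we
get $\mathrm Dh(X)[Z]=0$ and $\calL(X(t),L)=f(X(t))$. Since $\nabla_X\calL(X,L)=0$,
differentiating twice at $t=0$ gives $\nabla^2_{XX}\calL(X,L)[Z,Z]=-2c<0$.
\end{proof}

Statements (ii) and (iii) now follow together.

\begin{theorem}\label{thm:main}
Let $M$ be spd with symplectic eigenvalues $d_1\le\cdots\le d_n$, let
$1\le k\le n$, and let $0<\nu_1<\cdots<\nu_k$. Then
\begin{equation}\label{eq:min}
  \min_{X\in\Spkn}\tr(\tilde NX^TMX)=2\sum_{j=1}^k\nu_jd_{k+1-j},
\end{equation}
and the following are equivalent for $X\in\Spkn$:
\begin{itemize}
\item[a)] $X$ is a global minimizer of \eqref{eq:prob};
\item[b)] $X$ is a local minimizer of \eqref{eq:prob};
\item[c)] $X$ is a symplectic eigenvector set with values $(d_k,\ldots,d_1)$.
\end{itemize}
On $\Spkn$, the function $f$ is unbounded above and has no local maximizer. Every
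stationary point that does not satisfy c) is a saddle point.
\end{theorem}
\begin{proof}
Clearly a) implies b), and b) implies c) by Props.~\ref{prop:stat}
and~\ref{prop:rot}. The set $\Spkn$ is nonempty and closed, and
$f(X)\ge\nu_1\sigma\|X\|^2$, where $\sigma>0$ is the least eigenvalue of $M$. Hence
a global minimizer exists, and it satisfies c). By \eqref{eq:gram}, $f$ equals the
right-hand side of \eqref{eq:min} at all points that satisfy c). This proves
\eqref{eq:min} and shows that c) implies a).

For any $X\in\Spkn$, the curve $X\diag(e^tI_k,e^{-t}I_k)$ lies in $\Spkn$. Along
it, $f=\alpha e^{2t}+\beta e^{-2t}$ with $\alpha,\beta>0$, which is strictly convex
and unbounded. So $X$ is not a local maximizer, and the last claim follows.
\end{proof}

\begin{remark}\label{rem:compare}
The compactness argument and the scaling curve in the last proof are taken from
\cite{Son25}. The other steps replace longer ones. There, (i) is proved by
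splitting $X^TMX$ into four $k\times k$ blocks, showing that they commute with
$\diag(\nu_1^2,\ldots,\nu_k^2)$, and applying a commutation lemma. Statement (ii)
uses the rearrangement inequality. Statement (iii) is divided into two cases, each
with its own tangent direction and Hessian computation. The second case needs
$d_k<d_{k+1}$, a result from \cite{JM22}, and a recursion over the multiplicities
of the $d_j$. In Prop.~\ref{prop:rot}, the two cases are simply $q\le k$ and $q>k$,
and multiplicities play no role.
\end{remark}

As in \cite[Rem.~3.7]{Son25}, the trace minimization theorem is a limiting case.
No result on the continuity of optimal values is needed for this.

\begin{corollary}[\cite{Hir06,BJ15}]
The minimum of $\tr(X^TMX)$ over $\Spkn$ is $2(d_1+\cdots+d_k)$.
\end{corollary}
\begin{proof}
Fix $X\in\Spkn$ and let all weights tend to $1$ in the inequality
$f(X)\ge2\sum_j\nu_jd_{k+1-j}$. By \eqref{eq:gram}, the resulting bound is attained
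at any point that satisfies c).
\end{proof}

\section{Conclusion}\label{sec:concl}
Written in terms of column pairs, the symplectic Brockett problem is settled by one
comparison of norms and one rotation. The first identifies the stationary points
with the symplectic eigenvector sets. The second yields the minimal value, the
minimizers, and a direction of negative curvature at every other stationary point.
Consequently, all local minimizers are global for every spd matrix, whatever the
multiplicities of its symplectic eigenvalues.

\end{document}
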